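\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L_\varepsilon}
\newcommand{\cG}{\mathcal G}
\newcommand{\J}{\mathcal J}
\DeclareMathOperator{\dv}{div}

\title{\bfseries Nash Equilibria of Multi-objective Navier--Stokes Control with an $L^2$-Norm State Constraint and Cheap Controls: Generic Existence, Wall Jets and Finite Element Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a game in which $N\ge2$ players steer one steady incompressible flow towards their own targets, under a shared bound on the $L^2$-norm of the velocity. The domain is smooth and bounded, in dimension two or three. All players observe the whole domain. They act through smooth weights $b_i$ that have no common zero and whose squares are not all proportional. For an open dense set of smooth targets, we prove that the Navier--Stokes game has a genuine Nash equilibrium for every viscosity, every force and every value of the bound, once the control cost $\alpha$ is below a threshold depending on the data. Each control is the unique global best response to the others. As $\alpha\to0$, this equilibrium spends all the admissible kinetic energy on an explicit wall jet whose width is of order $\alpha^{2/5}$. For the Stokes equations, with nowhere vanishing $b_i$ and generic smooth targets, every equilibrium has this form, and without the constraint the $L^2$-norm of the velocity diverges like $(\alpha\nu^2)^{-3/8}$, where $\nu$ is the viscosity. Finally, for a smooth force and fixed small $\alpha$, we show that stable conforming finite element games have genuine equilibria on fine meshes, and we prove \textit{a priori} error estimates for them.
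\end{abstract}

\section{Introduction}

Optimal control of viscous flows is a classical part of the control theory of partial differential equations \cite{lions71,temam}. When there is a single cost functional, the direct method gives an optimal control for the Stokes and the Navier--Stokes equations alike. A tracking cost also keeps the optimal velocity bounded as the price of control decreases.

When several agents with different aims act on the same system, minimizers are replaced by Nash equilibria. For linear state equations these have been studied in \cite{rgp,bk}. Shared state constraints, which lead to generalized Nash problems, are treated in \cite{hsk,dreves,bh}. The existence proofs in these works rest on the convexity of each player's problem, and the convective term destroys this convexity. For the stationary Navier--Stokes equations, Fern\'andez-Cara and Mar\'in-Gayte \cite{fcmg} therefore proved the existence of \emph{quasi-equilibria}, that is, of solutions to the first-order optimality system. At such a point a player may still gain by deviating.

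On the finite element side, Niu and Yang \cite{niu} analysed Stokes control by one player under a bound on the $L^2$-norm of the velocity. Buda, Rathish Kumar and Rathi \cite{buda}, whose paper is our starting point, proposed the corresponding game. Their existence theorem and error estimates concern the Stokes optimality system without the constraint, while their computations explore quasi-equilibria at Reynolds numbers up to $1200$. Two questions arise. Does the constrained game have true equilibria when convection is present and the viscosity is not large? And what does the constraint do to the flow?

In this work we answer both questions for cheap controls, and the two answers are linked. We assume a smooth domain, observation on the whole domain, smooth non-proportional actuators that together cover the closed domain, and generic smooth targets. The mechanism is as follows. For cheap controls the forces of the players must cancel to leading order, up to a pressure gradient. This determines the sum of their adjoint velocities, and incompressibility makes the resulting field slip along the wall. The no-slip condition is restored by a thin jet, whose energy diverges in the unconstrained Stokes game. Under the constraint the jet absorbs the whole energy budget and drives the multipliers to infinity. These large multipliers outweigh the nonconvexity of each player's problem, even for large deviations. To our knowledge, neither the jet nor the existence of genuine equilibria at arbitrary viscosity had been established for this game.

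Several of our tools are known. Boundary layer expansions go back to Vishik and Lyusternik \cite{vl}, and Lions \cite{lions73} used them for cheap control with one player. The parameter-dependent norm is of the kind used by Sch\"oberl and Zulehner \cite{sz,zul}. Selecting equilibria by prescribed weights on the multipliers is a variant of Rosen's normalization \cite{rosen}. Ahmad Ali, Deckelnick and Hinze \cite{adh} showed, for semilinear equations, that a bound on the adjoint state can certify global optimality. Our discrete analysis uses the method of Brezzi, Rappaz and Raviart \cite{brr}.

The paper has three main results. After formulating the game in Section~\ref{s2}, we prove in Section~\ref{s3} that the Navier--Stokes game has an equilibrium in the form of a wall jet (Theorem~\ref{main}). We then show that, for nowhere vanishing actuators, all equilibria of the Stokes game are such jets (Theorem~\ref{stokes}). In Section~\ref{s4} we obtain discrete equilibria of the constrained nonlinear game, with the convergence orders of \cite{buda} (Theorem~\ref{fem}). Section~\ref{s5} contains an explicit example and Section~\ref{s6} concludes.

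\section{Problem Formulation: Multi-objective Optimal Control of the Navier--Stokes PDE}\label{s2}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be bounded and connected, with $C^\infty$ boundary $\Gamma$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_j$ for the norm of $H^j(\Omega)$, for scalar and vector fields alike. \emph{Smooth} means $C^\infty(\overline\Omega)$. Put
\[
H=H^1_0(\Omega)^d,\qquad V=\{v\in H:\dv v=0\}.
\]
Let $L$ be the closure of $V$ in $L^2$; it consists of the solenoidal fields with zero normal trace. The orthogonal projection $P$ onto $L$ is bounded on $H^1$. Let $r(x)=\operatorname{dist}(x,\Gamma)$. In a fixed collar of $\Gamma$ the function $r$ is smooth, and $n=\nabla r$ extends the inner unit normal. Define
\[
a(y,v)=(\nabla y,\nabla v),\qquad c(w,y,v)=\tfrac12((w\cdot\nabla)y,v)-\tfrac12((w\cdot\nabla)v,y).
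\]
For $w\in V$ we have $c(w,y,v)=((w\cdot\nabla)y,v)$. The Stokes solution operator $S$ is given by $SG\in V$ and $a(SG,v)=\langle G,v\rangle$ for all $v\in V$. If $p$ is the associated pressure of mean zero, then $\|SG\|_{j+2}+\|p\|_{j+1}\le C\|G\|_j$ for $j\ge0$ \cite{temam}.

We measure convecting fields by
\[
[y]=\sup_{0\ne w\in H}\frac{\|\,|y|\,|w|\,\|}{\|\nabla w\|}.
\]
The Hardy and Sobolev inequalities, and an integration by parts, give for $y\in H^1$ and $w\in H$
\begin{equation}\label{hardy}
[y]\le C\min\{\|ry\|_{L^\infty},\|y\|_{L^3}\},\qquad |c(w,y,w)|=|c(w,w,y)|\le C\|\,|y|\,|w|\,\|\,\|\nabla w\|.
\end{equation}

\subsection{Multi-objective Nash control problem}

Player $i\in\{1,\dots,N\}$ chooses $u_i\in L^2(\Omega)^d$. The state solves
\begin{equation}\label{state}
-\nu\Delta y+\iota\,(y\cdot\nabla)y+\nabla p=f+\sum_i b_iu_i,\quad \dv y=0\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,
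\end{equation}
with $\iota=1$ for the Navier--Stokes equations and $\iota=0$ for the Stokes equations. Here $\nu>0$ and $f\in L^2$. The costs and the shared constraint are
\[
\J_i(y,u_i)=\frac12\|y-y_{i,d}\|^2+\frac\alpha2\|u_i\|^2,\qquad \|y\|\le\rho,
\]
with $\alpha,\rho>0$. Different costs $\alpha_i$ in fixed ratios reduce to this case by rescaling $u_i$ and $b_i$. Throughout the paper, \emph{the targets $y_{i,d}$ and the scalar functions $b_i$ are smooth, and $\sum_ib_i^2>0$ on $\overline\Omega$.} We abbreviate
\[
m_i=b_i^2,\qquad \bar b=\max_i\|b_i\|_{L^\infty},\qquad \beta=\alpha\nu^2,\qquad \kappa=\iota/\nu .
\]

\begin{definition}[Nash equilibrium]\label{def}
A tuple $(y,u)=(y,u_1,\dots,u_N)$ is \emph{feasible} if $y\in V$ is a weak solution of \eqref{state} and $\|y\|\le\rho$. A \emph{deviation} of player $i$ is a feasible $(y',u')$ with $u'_j=u_j$ for $j\ne i$. A feasible tuple is a \emph{Nash equilibrium} if $\J_i(y,u_i)\le\J_i(y',u_i')$ for every $i$ and every deviation of player $i$.
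\end{definition}

Deviations may be of any size. If \eqref{state} has several solutions, the deviating player may choose among them.

\subsection{Optimality conditions and the adjoint problem}

With $t_i-1$ denoting the multiplier of player $i$, the optimality system reads, for all $v\in V$,
\begin{equation}\label{os}
\begin{cases}
a(y,v)+\kappa c(y,y,v)=\nu^{-1}\big(f+\sum_jb_ju_j,v\big),\\[2pt]
a(\varphi_i,v)+\kappa c(y,v,\varphi_i)+\kappa c(v,y,\varphi_i)=(t_iy-y_{i,d},v),\\[2pt]
\alpha\nu u_i+b_i\varphi_i=0,\\[2pt]
t_i\ge1,\quad \|y\|\le\rho,\quad (t_i-1)(\|y\|-\rho)=0,
\end{cases}
\end{equation}
where $y,\varphi_i\in V$. The following criterion shows when a solution is an equilibrium.

\begin{proposition}\label{suff}
Suppose that a solution of \eqref{os} satisfies, for all $w\in V$ and all $i$,
\begin{equation}\label{crit}
\kappa|c(w,y,w)|\le\tfrac12\|\nabla w\|^2,\qquad
\kappa|c(w,w,\varphi_i)|\le\tfrac18\big(t_i\|w\|^2+\bar b^{-1}\sqrt{t_i\beta}\,\|\nabla w\|^2\big).
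\end{equation}
Then $y$ is the only weak solution of \eqref{state} for the controls $u$, and every deviation of player $i$ satisfies
\begin{equation}\label{growth}
\J_i(y',u_i')-\J_i(y,u_i)\ge\frac14\|y'-y\|^2+\frac\alpha4\|u'_i-u_i\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
Put $w=y'-y$ and $\hat u=u_i'-u_i$. Then
\[
a(w,v)+\kappa\big(c(y,w,v)+c(w,y,v)+c(w,w,v)\big)=\nu^{-1}(b_i\hat u,v).
\]
The choice $v=w$ gives $\|\nabla w\|^2\le2\bar b\nu^{-1}\|\hat u\|\|w\|$. This does not use the constraint, and for $\hat u=0$ it proves uniqueness of the state. The choice $v=\varphi_i$ gives $(t_iy-y_{i,d},w)+\kappa c(w,w,\varphi_i)=-\alpha(u_i,\hat u)$. Hence
\begin{equation}\label{dJ}
\J_i(y',u_i')-\J_i(y,u_i)=-(t_i-1)(y,w)+\tfrac12\|w\|^2+\tfrac\alpha2\|\hat u\|^2-\kappa c(w,w,\varphi_i).
\end{equation}
If $t_i>1$, then $\|y'\|\le\|y\|$, that is, $-(y,w)\ge\frac12\|w\|^2$. So \eqref{dJ} is at least $\mathcal E-\kappa c(w,w,\varphi_i)$, where $\mathcal E=\frac{t_i}2\|w\|^2+\frac\alpha2\|\hat u\|^2$. Now
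\[
\mathcal E\ge\tfrac{t_i}2\|w\|^2,\qquad \mathcal E\ge\sqrt{t_i\alpha}\,\|w\|\|\hat u\|\ge\tfrac12\bar b^{-1}\sqrt{t_i\beta}\,\|\nabla w\|^2 .
\]
Thus \eqref{crit} gives $\kappa|c(w,w,\varphi_i)|\le\mathcal E/2$, and \eqref{growth} follows.
\end{proof}

\begin{remark}
Small $\alpha$ alone does not turn solutions of \eqref{os} into equilibria. Take $\iota=1$, $N=2$, $b_1=b_2=1$, $f=0$ and $y_{2,d}=-y_{1,d}$. Then $y=0$, $t_i=1$, $\varphi_i=-Sy_{i,d}$ gives a solution. Fix a smooth $w\in V$ with $\|w\|\le\rho$ and $c(w,w,\cdot)\ne0$ on $V$, and let player 1 produce the state $w$. For a suitable large target, \eqref{dJ} is negative for all $\alpha\le1$.
\end{remark}

\section{Existence and Characterization of the Nash Equilibrium}\label{s3}

Let $\Sigma=\{\sigma\in[0,1]^N:\sum_i\sigma_i=1\}$. We consider weights $\sigma\in\Sigma$ for which
\[
m=m_\sigma=\sum_i\sigma_im_i>0\quad\text{on }\overline\Omega .
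\]
This holds if all $\sigma_i>0$, and it holds for every $\sigma\in\Sigma$ if no $b_i$ vanishes on $\overline\Omega$. For $F\in L^2$ define $\Phi[F]\in L$ by
\[
(m\Phi[F],v)=(F,v)\qquad\forall v\in L .
\]
Then $\Phi[F]=(F-\nabla q)/m$, where $q$ solves a Neumann problem for the operator $\Lambda=\dv(m^{-1}\nabla\,\cdot)$. In particular $\|\Phi[F]\|_j\le C\|F\|_j$ for $j\ge0$. Put
\begin{equation}\label{slip}
\psi_i^0=Sy_{i,d},\qquad F^0=\sum_im_i\psi_i^0,\qquad g_\sigma=\Phi[F^0]\big|_\Gamma,\qquad
\gamma_\sigma=\Big(2^{-5/2}\int_\Gamma m^{3/4}|g_\sigma|^2\Big)^{1/2}.
\end{equation}
We call the tangential field $g_\sigma$ the \emph{slip}. It does not depend on $\alpha,\nu,f$ or $\rho$. Since $F^0=0$ on $\Gamma$, it is produced entirely by the pressure $q$.

We extend tangential fields from $\Gamma$ as constants along the normals and multiply them by a fixed cut-off in $r$, supported in the collar. The extension is orthogonal to $n$. The \emph{wall jet} of width $\e$ is
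\[
Z_\sigma^\e=\sqrt m\;g_\sigma\,e^{-\lambda r/\e}\sin(\lambda r/\e),\qquad \lambda=(m/4)^{1/4}.
\]
Since $\int_0^\infty e^{-2\lambda s}\sin^2(\lambda s)\,ds=1/(8\lambda)$, integration in normal coordinates gives
\begin{equation}\label{norm}
\|Z_\sigma^\e\|^2=\gamma_\sigma^2\,\e+O(\e^2).
\end{equation}

We call the actuators \emph{proportional} if $m_1,\dots,m_N$ are constant multiples of one function.

\begin{proposition}[The slip is generically nonzero]\label{generic}
Suppose that the actuators are not proportional.
\begin{enumerate}
\item[(a)] For each $\sigma$ with $m_\sigma>0$, the linear map $(y_{i,d})_i\mapsto g_\sigma$ has infinite rank. In particular $g_\sigma\ne0$ on an open dense subset of $C^\infty(\overline\Omega)^{dN}$.
\item[(b)] If no $b_i$ vanishes on $\overline\Omega$, the targets with $g_\sigma\ne0$ for all $\sigma\in\Sigma$ also form an open dense set.
\end{enumerate}
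\end{proposition}

\begin{theorem}[Navier--Stokes equilibria]\label{main}
Let $\iota=1$, and let $\nu>0$, $f\in L^2$ and $\rho>0$ be arbitrary. Let $\sigma\in\Sigma$ have positive entries and satisfy $g_\sigma\ne0$. Put
\begin{equation}\label{delta}
\delta=(\alpha\nu^2\rho/\gamma_\sigma)^{2/5}.
\end{equation}
There are $\alpha_0,C>0$, depending on the data and on $\sigma$, such that for every $\alpha\in(0,\alpha_0)$ the game has a Nash equilibrium $(y,u)$ with the following properties.
\begin{enumerate}
\item[(i)] The state $y$ is the only weak solution of \eqref{state} for $u$, and all deviations satisfy \eqref{growth}.
\item[(ii)] System \eqref{os} holds with $t_i=\sigma_i\tau>1$, where $\tau=\gamma_\sigma\rho^{-1}\delta^{-3/2}(1+O(\delta^{1/2}))$.
\item[(iii)] The flow is a wall jet:
\begin{equation}\label{jet}
\|y\|=\rho,\qquad \Big\|y-\frac{\rho}{\gamma_\sigma\sqrt\delta}\,Z^\delta_\sigma\Big\|\le C\delta^{1/2}.
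\end{equation}
\end{enumerate}
\end{theorem}

By \eqref{jet}, as $\alpha\to0$ the velocity tends weakly to zero in $L^2$, and $|y|^2dx$ tends to the measure of mass $\rho^2$ on $\Gamma$ with density proportional to $m^{3/4}|g_\sigma|^2$. This happens however large $\rho$ is compared with the targets. For the Stokes equations we can show that the players have no alternative.

\begin{theorem}[All Stokes equilibria]\label{stokes}
Let $\iota=0$, $0<\alpha\le1$ and $\nu>0$. The following statements hold for small $\beta=\alpha\nu^2$, with thresholds and constants independent of $\alpha$ and $\nu$.
\begin{enumerate}
\item[(a)] Without the state constraint, the equilibrium is unique and
\[
\|y\|=N^{-5/8}\gamma_{\sigma^*}\,\beta^{-3/8}+O(\beta^{-1/4}),\qquad\sigma^*=(1/N,\dots,1/N).
\]
It stays bounded in $L^2$ as $\beta\to0$ for all smooth targets if and only if the actuators are proportional.
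\item[(b)] Suppose that no $b_i$ vanishes on $\overline\Omega$ and that $g_\sigma\ne0$ for all $\sigma\in\Sigma$. Then the constrained game has equilibria, and every one of them satisfies \eqref{jet} for some $\sigma\in\Sigma$, with $\delta$ given by \eqref{delta} and $C$ independent of the equilibrium.
\end{enumerate}
\end{theorem}

\subsection{Auxiliary equations}

The proofs use three lemmas on a rescaled form of \eqref{os}. Define
\[
D(\varphi,z,v)=\big((\nabla\varphi+\nabla\varphi^{T})z,v\big).
\]
For arguments in $V$ we have
\begin{equation}\label{Dc}
c(z,z,v)=D(z,z,v),\qquad c(z,v,\varphi)+c(v,z,\varphi)=-D(\varphi,z,v).
\end{equation}
For $\varphi,z\in H^1$, $v\in H$ and smooth $\psi$,
\begin{equation}\label{Db}
|D(\varphi,z,v)|\le2\|\nabla\varphi\|\,[z]\,\|\nabla v\|,\qquad |D(\psi,z,v)|\le C\|\psi\|_{C^2}\|z\|_{-1}\|\nabla v\|.
\end{equation}
Let $\cL:V^2\to(V')^2$ be the operator
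\[
\cL(\varphi,z)=\big(\e^2a(\varphi,\cdot)-(z,\cdot),\ \ \e^2a(z,\cdot)+(m\varphi,\cdot)\big).
\]
We make the substitution
\begin{equation}\label{subst}
t_i=\sigma_i\tau,\qquad \tau=\beta\e^{-4},\qquad \mu=\e^2/\beta,\qquad y=\mu z,\qquad\varphi_i=\sigma_i\varphi-\psi_i,
\end{equation}
and define $u_i$ by the third line of \eqref{os}. By \eqref{Dc}, the first two lines of \eqref{os} hold if $\varphi,z,\psi_i\in V$ solve
\begin{equation}\label{aux}
\begin{cases}
a(\psi_i,v)=(y_{i,d},v)+\kappa\mu D(\psi_i,z,v)\qquad\forall v\in V,\\[3pt]
\cL(\varphi,z)=\big(\kappa\mu\e^2D(\varphi,z,\cdot),\ \ \sum_im_i\psi_i+\alpha\nu f-\kappa\mu\e^2D(z,z,\cdot)\big).
\end{cases}
\end{equation}

From now on $\e$ is small. For $v\in H^1$ put $|v|_\e=\|v\|+\e\|\nabla v\|$, and let $|\cdot|'_\e$ be the dual norm on $V'$ or $(V')^2$. Interpolation between $L^2$ and $L^6$ gives
\begin{equation}\label{L3}
[v]\le C\|v\|_{L^3}\le C\e^{-1/2}|v|_\e .
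\end{equation}
In the three lemmas, the constants depend only on $\Omega$, on $\min m$ and on bounds for finitely many derivatives of the smooth data. They are therefore uniform in $\sigma\in\Sigma$ when no $b_i$ vanishes.

\begin{lemma}[Solenoidal cut-off]\label{cut}
For $w\in H^1\cap L$ there is $T_\e w\in V$ with $|w-T_\e w|_\e\le C\e^{1/2}\|w\|_1$.
\end{lemma}

\begin{proof}
Let $\Omega_\e=\{r<\e\}$. Every $v\in H^1$ satisfies $\|v\|_{L^2(\Omega_\e)}\le C\e^{1/2}\|v\|_1$, and $\e^{1/2}$ improves to $\e$ if $v$ vanishes on $\Gamma$. Put $\chi=\min(r/\e,1)$. Then $\chi w\in H$ and $|w-\chi w|_\e\le C\e^{1/2}\|w\|_1$. Since $w\cdot n=0$ on $\Gamma$, the function $\dv(\chi w)=\e^{-1}(w\cdot n)1_{\Omega_\e}$ has $L^2$-norm at most $C\|w\|_1$.

Let $T_\e w$ be the $a$-orthogonal projection of $\chi w$ onto $V$, and put $v=\chi w-T_\e w$. The inf--sup condition gives $\|\nabla v\|\le C\|\dv v\|\le C\|w\|_1$. Write $v=-\Delta Sv+\nabla p$. Since $a(Sv,v)=0$,
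\[
\|v\|^2=-(p,\dv v)\le C\|p\|_{L^2(\Omega_\e)}\|w\|_1\le C\e^{1/2}\|v\|\,\|w\|_1 .\qedhere
\]
\end{proof}

\begin{lemma}[Uniform stability]\label{stab}
The operator $\cL$ is invertible. Let $G=(G_1,G_2)\in(V')^2$ and $F\in H^1$.
\begin{enumerate}
\item[(a)] If $\cL(\varphi,z)=G$, then $|\varphi|_\e+|z|_\e\le C|G|'_\e$.
\item[(b)] If $\varphi,z\in V$ and $\e^2a(\varphi,\cdot)=(z,\cdot)$ on $V$, then $\|z\|_{-1}\le C\e^{1/2}(\|z\|+\e\|\nabla\varphi\|)$.
\item[(c)] If $\cL(\varphi,z)=(G_1,G_2+F)$, then
\[
\e\|\nabla\varphi\|+|z|_\e\le C\big(|G|'_\e+\e^{1/2}\|F\|_1\big),\qquad\|z\|_{-1}\le C\big(|G|_\e'+\e\|F\|_1\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Test the two components with $\vartheta\varphi-z$ and $\varphi+\vartheta z$. The sum is
\[
\vartheta\e^2(\|\nabla\varphi\|^2+\|\nabla z\|^2)+\|z\|^2+(m\varphi,\varphi)+\vartheta((m-1)\varphi,z).
\]
For a small fixed $\vartheta>0$ this is at least $C^{-1}(|\varphi|_\e^2+|z|_\e^2)$. The change of test functions is invertible, so the Lax--Milgram theorem applies.

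(b) For $w\in H$ we have $(z,w)=(z,Pw-T_\e Pw)+\e^2a(\varphi,T_\e Pw)$. Apply Lemma~\ref{cut}.

(c) By (a) and linearity we may take $G=0$. With $\Phi=\Phi[F]$,
\[
\cL(\varphi-T_\e\Phi,z)=\big(-\e^2a(T_\e\Phi,\cdot),\ m(\Phi-T_\e\Phi)\big).
\]
Lemma~\ref{cut} bounds $\e\|\nabla T_\e\Phi\|$ and $\|\Phi-T_\e\Phi\|$ by $C\e^{1/2}\|F\|_1$. Now (a) gives the first estimate, and (b) then gives the second.
\end{proof}

A \emph{profile} is a smooth function $W(x,s)$ on $\overline\Omega\times[0,\infty)$, supported in the collar, which decays exponentially in $s$ together with all its derivatives. Put $W^\e(x)=W(x,r(x)/\e)$. Direct differentiation and integration give
\begin{equation}\label{prof}
\begin{gathered}
\nabla W^\e=\e^{-1}(\partial_sW)^\e\otimes n+(\nabla_xW)^\e,\qquad |W^\e|_\e\le C\e^{1/2},\qquad\|rW^\e\|_{L^\infty}\le C\e,\\
\|\e^2\Delta W^\e-(\partial_s^2W)^\e\|\le C\e^{3/2},\qquad \|W^\e\|_{-1}\le C\|rW^\e\|\le C\e^{3/2}.
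\end{gathered}
\end{equation}
The last estimate uses Hardy's inequality.

\begin{lemma}[Two-term expansion]\label{exp}
Let $F$ be smooth, $\Phi=\Phi[F]$, and let $g$ be the extension of $\Phi|_\Gamma$. Define the profiles
\[
A=-g\,e^{-\lambda s}\cos\lambda s,\qquad Z=\sqrt m\,g\,e^{-\lambda s}\sin\lambda s .
\]
There are smooth fields $E,K$, independent of $\e$, such that $(\varphi,z)=\cL^{-1}(0,F)$ satisfies
\begin{equation}\label{two}
\varphi=\Phi+A^\e+\e E+R_1,\qquad z=Z^\e+\e K+R_2,\qquad|R_1|_\e+|R_2|_\e\le C\e^{3/2}.
\end{equation}
\end{lemma}

\begin{proof}
We first make a profile $W$ with $W\cdot n=0$ solenoidal without changing its trace. Let $\widehat W=-\int_s^\infty W$. The row-wise divergence of the antisymmetric matrix $\e(\widehat W\otimes n-n\otimes\widehat W)^\e$ is solenoidal. It equals $W^\e+\e W_1^\e$, where $W_1=\dv_x(\widehat W\otimes n-n\otimes\widehat W)$ is a profile. Hence $W_1(\cdot,0)$ has zero total flux through $\Gamma$, and there is a smooth harmonic function $\pi_W$ such that $W_1(\cdot,0)+\nabla\pi_W$ is tangential on $\Gamma$. Choose $w\in H^1\cap L$ with this trace and set
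\[
\widetilde W=W^\e+\e\nabla\pi_W+\e\,(W_1^\e-w+T_\e w).
\]
This field is solenoidal and has trace $W(\cdot,0)$. By Lemma~\ref{cut} and \eqref{prof}, its last term is $O(\e^{3/2})$ in $|\cdot|_\e$.

Now put $\Phi_1=\Phi[m\nabla\pi_A]$, $\varphi^{\rm app}=\Phi+\widetilde A-\e T_\e\Phi_1$ and $z^{\rm app}=\widetilde Z$. Both fields lie in $V$, since $A(\cdot,0)=-g$ and $Z(\cdot,0)=0$. They have the form \eqref{two} with $E=\nabla\pi_A-\Phi_1$ and $K=\nabla\pi_Z$. We have
\[
-\partial_s^2A=Z,\qquad\partial_s^2Z=mA,\qquad (K,v)=(mE,v)=(m\Phi-F,v)=0\quad\forall v\in V .
\]
Moreover $\e^2a(\psi,v)=O(\e^2)\|v\|$ for each fixed smooth $\psi$. Together with \eqref{prof}, this shows that $|\cL(\varphi^{\rm app},z^{\rm app})-(0,F)|'_\e\le C\e^{3/2}$. Lemma~\ref{stab}(a) completes the proof.
\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem~\ref{main}]
We solve \eqref{aux} together with $\mu\|z\|=\rho$, treating $\e\in[\delta/2,2\delta]$ as an unknown. Since $\beta=\gamma_\sigma\delta^{5/2}/\rho$, on this interval
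\[
\mu\simeq\e^{-1/2},\qquad\tau\simeq\e^{-3/2},\qquad\alpha\nu\simeq\e^{5/2},
\]
where $\simeq$ denotes two-sided bounds. All constants are independent of $\alpha$.

\emph{Step 1: approximate solution.} Let $K^0$ be the field $K$ of Lemma~\ref{exp} for $F^0$. It represents a weak return flow in the interior, whose effect on $\psi_i$ has to be included. Define smooth fields $\psi_i^1\in V$ by $a(\psi_i^1,\cdot)=D(\psi_i^0,K^0,\cdot)$ on $V$, and put
\[
\eta=\kappa\mu\e=O(\e^{1/2}),\qquad\bar\psi_i=\psi_i^0+\eta\psi_i^1,\qquad(\bar\varphi,\bar z)=\cL^{-1}\Big(0,\sum_im_i\bar\psi_i\Big).
\]
Apply Lemma~\ref{exp} to $F^0$ and to $\sum_im_i\psi_i^1$. Then $(\bar\varphi,\bar z)$ has the form \eqref{two}, with $\Phi,A,Z,E,K$ affine in $\eta$. By \eqref{hardy}, \eqref{L3} and \eqref{prof},
\begin{equation}\label{B1}
[\bar z]\le C\e,\qquad\|\bar z-\e K^0\|_{-1}\le C\e^{3/2},\qquad|\bar z-Z_\sigma^\e|_\e\le C\e .
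\end{equation}
We claim that, for $\bar w\in\{\bar\varphi,\bar z\}$ and $\zeta\in H^1$,
\begin{equation}\label{B2}
|D(\bar w,\zeta,\cdot)|'_\e\le C\e^{-1}|\zeta|_\e,\qquad|D(\bar w,\bar z,\cdot)|_\e'\le C .
\end{equation}
By \eqref{two}, $\nabla\bar w$ is the sum of a term that is $O(\e^{-1})$ in $L^\infty$ and a term that is $O(\e^{1/2})$ in $L^2$. With \eqref{Db} and \eqref{L3}, this gives the first bound.

Since $|\bar z-Z^\e|_\e\le C\e$, it is enough to prove the second bound with $Z^\e$ in place of $\bar z$. With $W=A$ or $W=Z$, the gradient $\nabla\bar w$ equals $\e^{-1}(\partial_sW)^\e\otimes n$ up to a term bounded in $L^2$. That term contributes at most $C[Z^\e]\|\nabla v\|\le C|v|_\e$. Because $Z\cdot n=0$, the leading term contributes the inner product of $v$ with
\[
\e^{-1}(\partial_sW\cdot Z)^\e\,n=\nabla(\Pi^\e)-(\nabla_x\Pi)^\e,\qquad\Pi=-\int_s^\infty\partial_sW\cdot Z .
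\]
The gradient vanishes against $v\in V$, and the other term is bounded. This proves \eqref{B2}.

\emph{Step 2: fixed point.} Let $\mathcal C$ be the closed, bounded, convex set of all $(G,\xi,\e)\in(V')^2\times V^N\times\R$ with
\[
|G|'_\delta\le\delta^{11/8},\qquad\sum_i\|\nabla\xi_i\|\le\delta^{3/4},\qquad\delta/2\le\e\le2\delta .
\]
For a point of $\mathcal C$ put
\[
(\phi,\zeta)=\cL^{-1}\Big(G_1,G_2+\sum_im_i\xi_i\Big),\qquad\varphi=\bar\varphi+\phi,\quad z=\bar z+\zeta,\quad\psi_i=\bar\psi_i+\xi_i .
\]
Lemma~\ref{stab}(c) gives $\e\|\nabla\phi\|+|\zeta|_\e\le C\e^{5/4}$ and $\|\zeta\|_{-1}\le C\e^{11/8}$. With \eqref{L3} and \eqref{B1} we obtain
\begin{equation}\label{B3}
\begin{gathered}
\|\nabla\phi\|+\|\nabla\zeta\|\le C\e^{1/4},\qquad[z]\le C\e^{3/4},\qquad|z-Z_\sigma^\e|_\e\le C\e,\\
\|z-\e K^0\|_{-1}\le C\e^{11/8},\qquad\|z\|_{-1}\le C\e .
\end{gathered}
\end{equation}
Define the image point $(G^+,\xi^+,\e^+)$ by
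\begin{align*}
G^+&=\big(\kappa\mu\e^2D(\varphi,z,\cdot),\ \alpha\nu f-\kappa\mu\e^2D(z,z,\cdot)\big),\\
a(\xi_i^+,v)&=\kappa\mu\big(D(\psi_i^0,z-\e K^0,v)+\eta D(\psi_i^1,z,v)+D(\xi_i,z,v)\big)\qquad\forall v\in V,\\
\e^+&=\big(\beta\rho\,\e^{1/2}/\|z\|\big)^{2/5}.
\end{align*}
Split $D(\varphi,z,\cdot)=D(\bar\varphi,\bar z,\cdot)+D(\bar\varphi,\zeta,\cdot)+D(\phi,z,\cdot)$, and split $D(z,z,\cdot)$ in the same way. From \eqref{Db}, \eqref{B2}, \eqref{B3} and \eqref{norm} we get
\begin{align*}
|G^+|'_\e&\le C\e^{3/2}\big(1+\e^{-1}\e^{5/4}+\e^{1/4}\e^{3/4}\e^{-1}\big)+C\e^{5/2}\le C\e^{3/2},\\
\|\nabla\xi_i^+\|&\le C\e^{-1/2}\big(\e^{11/8}+\e^{1/2}\e+\e^{3/4}\e^{3/4}\big)\le C\e^{7/8},\\
\e^+&=\delta\,(1+O(\delta^{1/2})).
\end{align*}
So $\mathcal C$ is mapped into itself when $\alpha$ is small.

For fixed $\alpha$ the map is continuous. By \eqref{Db} and \eqref{Dc}, the norm of $D(\varphi,z,\cdot)$ in $V'$ is at most $C\min\{\|\varphi\|_1\|z\|_{L^3},\|\varphi\|_{L^3}\|z\|_1\}$ for $\varphi,z\in V$. Since $V$ embeds compactly in $L^3$, the map is also compact. Schauder's theorem gives a fixed point. At this point \eqref{aux} holds and $\mu\|z\|=\rho$. Since $\tau\to\infty$ as $\alpha\to0$, we have $t_i=\sigma_i\tau>1$. Thus \eqref{subst} gives a solution of \eqref{os}.

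\emph{Step 3: the shape of the flow.} The relations $\e^2\|z\|=\beta\rho$ and $\|z-Z^\e_\sigma\|\le C\e$, together with \eqref{norm}, give $\e=\delta(1+O(\delta^{1/2}))$. This proves (ii). Since $\e\partial_\e Z^\e_\sigma$ again comes from a profile, $\|Z_\sigma^\e-Z_\sigma^\delta\|\le C\delta$. Now \eqref{jet} follows from $y=\rho z/\|z\|$.

\emph{Step 4: global optimality.} By \eqref{B3} we have $[y]\le C\e^{1/4}$. Moreover
\[
\varphi_i=\big(\sigma_i(\Phi+A^\e+\e E)-\bar\psi_i\big)+\big(\sigma_i(R_1+\phi)-\xi_i\big).
\]
The first bracket is bounded in $L^\infty$. The second is $O(\e^{1/4})$ in $H^1$, hence in $L^6$. By \eqref{hardy} and \eqref{L3}, for all $w\in H$,
\begin{equation}\label{margin}
\begin{aligned}
|c(w,y,w)|&\le C\e^{1/4}\|\nabla w\|^2,\\
|c(w,w,\varphi_i)|&\le C\big(\|w\|+\e^{1/4}\|w\|_{L^3}\big)\|\nabla w\|\le C\e^{-5/4}|w|_\e^2 .
\end{aligned}
\end{equation}
On the other hand $\beta=\tau\e^4$, so
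\[
t_i\|w\|^2+\bar b^{-1}\sqrt{t_i\beta}\,\|\nabla w\|^2\simeq\tau|w|_\e^2\simeq\e^{-3/2}|w|_\e^2 .
\]
Both inequalities in \eqref{crit} therefore hold with a factor $O(\e^{1/4})$ to spare. Proposition~\ref{suff} gives (i), and $(y,u)$ is a Nash equilibrium.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{stokes}]
Let $\kappa=0$. For a solution of \eqref{os} put $\tau=\sum_it_i\ge N$, $\sigma=t/\tau$ and $\e=(\beta/\tau)^{1/4}\le\beta^{1/4}$. Then \eqref{subst} holds with $\psi_i=\psi_i^0$ and $\varphi=\tau Sy$, and $\cL(\varphi,z)=(0,F^0+\alpha\nu f)$. Since $\alpha\nu\le\sqrt\beta$, Lemmas~\ref{stab} and~\ref{exp} give
\begin{equation}\label{zs}
\|z-Z_\sigma^\e\|\le C(\e+\sqrt\beta),\qquad\mu=(\beta\tau)^{-1/2}.
\end{equation}

(a) By convexity, the equilibria are the solutions of the first three lines of \eqref{os} with $t_i=1$. There is exactly one, because $\cL$ is invertible. The formula for $\|y\|$ follows from \eqref{zs} and \eqref{norm} with $\tau=N$. If the actuators are not proportional, Proposition~\ref{generic} provides targets with $\gamma_{\sigma^*}>0$. If $m_i=c_im$ with constants $c_i$, put $\bar y=\sum_ic_iy_{i,d}$. Then $\cL(\varphi-S\bar y,z)=(-\e^2\bar y,\alpha\nu f)$. Hence $\|z\|\le C\sqrt\beta$ and $\|y\|\le C$.

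(b) The functional
\[
\tfrac12\|y\|^2+\sum_i\big(\tfrac\alpha2\|u_i\|^2-\nu^{-1}(S(b_iu_i),y_{i,d})\big)
\]
differs from $\J_i$ by a term independent of $u_i$. It is convex and coercive, and its minimizer over the feasible set is an equilibrium.

Now take any equilibrium. Each player alone can produce the state $0$, so Slater's condition holds for every player and \eqref{os} is satisfied. By continuity, $\gamma_\sigma$ has a positive lower bound on $\Sigma$. From \eqref{zs},
\begin{equation}\label{ys}
\|y\|=\gamma_\sigma\beta^{-1}\e^{5/2}(1+O(\e^{1/2}))+O(\tau^{-1/2}).
\end{equation}
Since $\|y\|\le\rho$, we get $\e^{5/2}\le C\beta$, so that $\tau\ge C^{-1}\beta^{-3/5}$. For small $\beta$ some $t_i$ therefore exceeds $1$, and $\|y\|=\rho$. Now \eqref{ys} gives $\beta\simeq\e^{5/2}$, and \eqref{zs} becomes $\|z-Z^\e_\sigma\|\le C\e$. Step 3 of the previous proof yields \eqref{jet}.
\end{proof}

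\begin{proof}[Proof of Proposition~\ref{generic}]
(a) For some $i$ the function $\theta=m_i/m$ is not constant. Choose a ball $B\subset\Omega$ on which $\nabla\theta\ne0$. For a solenoidal $\psi\in C_c^\infty(B)^d$, take $y_{i,d}=-\Delta\psi$ and let the other targets be zero. Then $F^0=m\theta\psi$ and
\begin{equation}\label{q}
\Lambda q=\psi\cdot\nabla\theta\ \text{ in }\Omega,\qquad\partial_nq=0\ \text{ on }\Gamma,\qquad g_\sigma=-m^{-1}\nabla q|_\Gamma .
\end{equation}
For smooth $v$ with $\Lambda v=0$, Green's formula gives
\begin{equation}\label{green}
\int_\Omega v\,\psi\cdot\nabla\theta=\int_\Gamma m^{-1}q\,\partial_nv .
\end{equation}
Suppose that the rank is finite. Since $\Gamma$ has finitely many components, the traces $q|_\Gamma$ then lie in a finite-dimensional space. So there is an infinite-dimensional space of solutions $v$ for which \eqref{green} vanishes for all $\psi$.

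For such $v$ the field $v\nabla\theta$ is a gradient in $B$, and hence $\nabla v$ is parallel to $\nabla\theta$. Fix a small coordinate box in $B$ in which $\theta$ is one of the coordinates. There $v=\omega(\theta)$ for some function $\omega$, and
\[
m^{-1}|\nabla\theta|^2\,\omega''(\theta)+(\Lambda\theta)\,\omega'(\theta)=0 .
\]
Along a fixed $\theta$-coordinate line this is a regular linear differential equation of second order. So the restrictions of these $v$ to the box span at most two dimensions. But a solution of $\Lambda v=0$ that vanishes on an open set vanishes identically \cite{aron}. This is a contradiction.

(b) On $H^1\cap L$ we have $\Phi[F^0]=(Pm_\sigma)^{-1}PF^0$. Hence $g_\sigma\in L^2(\Gamma)$ is smooth in $\sigma$ and jointly continuous in $\sigma$ and the targets. Openness follows from the compactness of $\Sigma$.

By (a) and compactness, there is a finite-dimensional space $Y$ of smooth target tuples on which every map $g_\sigma$ has rank at least $N$. Fix a tuple $Y_0$, and consider the set of $Y_1\in Y$ such that $g_\sigma(Y_0+Y_1)=0$ for some $\sigma$. Locally in $\sigma$, this equation determines $N$ coordinates of $Y_1$ as smooth functions of $\sigma$ and the remaining coordinates. Since $\dim\Sigma=N-1$, the set has measure zero in $Y$. This proves density.
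\end{proof}

\section{Discrete Control Problem and Finite Element Approximation}\label{s4}

Error estimates for nonlinear optimality systems usually assume that the solution is nonsingular. For the equilibria of Theorem~\ref{main} we prove this property. We also show that the discrete solutions are equilibria of the discrete game.

\subsection{Finite element approximation}

Let $H^h\subset H$, $Q^h\subset L_0^2(\Omega)$ and $U_i^h\subset L^2(\Omega)^d$ be finite-dimensional spaces, and let $P_i^h$ be the $L^2$-projection onto $U_i^h$. We assume that $(H^h,Q^h)$ satisfies the inf--sup condition uniformly in $h$. We also assume that, for some integers $l,k\ge0$,
\[
\inf_{v_h\in H^h}\|v-v_h\|_1+\inf_{q_h\in Q^h}\|q-q_h\|\le Ch^{j+1}(\|v\|_{j+2}+\|q\|_{j+1}),\qquad 0\le j\le l,
\]
for $v\in H\cap H^{j+2}$ and $q\in L^2_0\cap H^{j+1}$, and that $\|v-P_i^hv\|\le Ch_U^{j+1}\|v\|_{j+1}$ for $0\le j\le k$. The values $l=0$ and $l=1$ are the orders of the Mini element and of the lowest Taylor--Hood element. We have in mind meshes fitted exactly to $\Gamma$, as in \cite{bern}, and do not treat boundary approximation. Put
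\[
V^h=\{v_h\in H^h:(q_h,\dv v_h)=0\ \ \forall q_h\in Q^h\}.
\]

The discrete game is given by Definition~\ref{def}, with controls in $U_i^h$ and with the first line of \eqref{os}, posed in $V^h$, as its state equation. Its optimality system is \eqref{os} in $V^h$, with the third line replaced by $\alpha\nu u_{i,h}+P_i^h(b_i\varphi_{i,h})=0$. Proposition~\ref{suff} holds for this game with the same proof, because $c$ is skew-symmetric in its last two arguments on all of $H$.

\subsection{\textit{A priori} estimates}

\begin{theorem}\label{fem}
Under the assumptions of Theorem~\ref{main}, let $f$ be smooth and fix a sufficiently small $\alpha$. Let $(y,p,u,\varphi_i,\tau)$ be the equilibrium constructed there. For sufficiently small $h$ and $h_U$, the discrete game has a Nash equilibrium $(y_h,u_h)$ with $\|y_h\|=\rho$ and $t_{i,h}=\sigma_i\tau_h$. It satisfies \eqref{growth} for all discrete deviations, and
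\begin{align*}
\|y-y_h\|_1+\|p-p_h\|+\sum_i\|\varphi_i-\varphi_{i,h}\|_1&\le C(h^{l+1}+h_U^{k+2}),\\
\|y-y_h\|+|\tau-\tau_h|+\sum_i\|\varphi_i-\varphi_{i,h}\|&\le C(h^{l+2}+h_U^{k+2}),\\
\sum_i\|u_i-u_{i,h}\|&\le C(h^{l+2}+h_U^{k+1}).
\end{align*}
The constants and the mesh thresholds depend on the data, including $\alpha$ and $\nu$.
\end{theorem}

\begin{lemma}[Nonsingularity]\label{nonsing}
Eliminate $u_i$ from \eqref{os}, set $t_i=\sigma_i\tau$, and replace the last line by $\|y\|^2=\rho^2$. For small $\alpha$, the linearization of this system in $(y,\varphi_1,\dots,\varphi_N,\tau)\in V^{N+1}\times\R$ at the equilibrium of Theorem~\ref{main} is injective.
\end{lemma}

\begin{proof}
We keep the notation of the proof of Theorem~\ref{main}. Let $(\dot y,\dot\varphi_i,\dot\tau)$ lie in the kernel, and write $\dot y=\mu\dot z$ and $\dot\tau=\omega\tau$. Since $[y]\le C\e^{1/4}$, the form $a-\kappa D(\cdot,y,\cdot)$ is uniformly coercive on $V$. Define $\dot\psi_i,\dot\varphi\in V$ by
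\begin{align*}
a(\dot\psi_i,v)-\kappa D(\dot\psi_i,y,v)&=\kappa D(\psi_i,\dot y,v),\\
a(\dot\varphi,v)-\kappa D(\dot\varphi,y,v)&=\kappa D(\varphi,\dot y,v)+\tau(\dot y+\omega y,v).
\end{align*}
Then $\dot\varphi_i=\sigma_i\dot\varphi-\dot\psi_i$, $(\dot z,z)=0$, and
\begin{gather*}
\cL(\dot\varphi,\dot z)=\Big(\omega z+G_1,\ G_2+\sum_im_i\dot\psi_i\Big),\\
G=\kappa\mu\e^2\big(D(\dot\varphi,z,\cdot)+D(\varphi,\dot z,\cdot),\ -D(\dot z,z,\cdot)-D(z,\dot z,\cdot)\big).
\end{gather*}
Put $X=\e\|\nabla\dot\varphi\|+|\dot z|_\e$ and $M=\sum_i\|\nabla\dot\psi_i\|$. We use \eqref{Db}, \eqref{L3}, \eqref{B2} and \eqref{B3}, and the splitting $\psi_i=\bar\psi_i+\xi_i$ with $\|\nabla\xi_i\|\le C\e^{3/4}$. They give
\begin{equation}\label{lin}
|G|'_\e\le C\e^{1/4}X,\qquad\e^{1/2}M\le C\big(\|\dot z\|_{-1}+\e^{1/4}X\big).
\end{equation}

Let $(\varphi^*,z^*)=\cL^{-1}(z,0)$. Lemma~\ref{stab}(a) gives $|\varphi^*|_\e+|z^*|_\e\le C\e^{1/2}$. Lemma~\ref{stab}(b), applied to $(\varphi^*,z^*+z)$, and \eqref{B3} give $\|z^*\|_{-1}\le C\e$. Now apply Lemma~\ref{stab}(c) to $(\dot\varphi-\omega\varphi^*,\dot z-\omega z^*)$. Its second estimate gives $\|\dot z\|_{-1}\le C(\e|\omega|+\e^{1/4}X+\e M)$. By \eqref{lin} and absorption, $\e^{1/2}M\le C(\e|\omega|+\e^{1/4}X)$. Its first estimate then gives
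\[
\e\|\nabla(\dot\varphi-\omega\varphi^*)\|+|\dot z-\omega z^*|_\e\le C(\e|\omega|+\e^{1/4}X).
\]
Hence $X\le C\e^{1/2}|\omega|$ and $\|\dot z-\omega z^*\|\le C\e^{3/4}|\omega|$. Since $(\dot z,z)=0$, we obtain
\begin{equation}\label{om}
|\omega|\,|(z^*,z)|\le C\e^{5/4}|\omega| .
\end{equation}

It remains to bound $|(z^*,z)|$ from below. Testing the two equations for $(\varphi^*,z^*)$ with $z^*$ and $\varphi^*$ gives
\[
-(z^*,z)=\|z^*\|^2+(m\varphi^*,\varphi^*)=:I^2,\qquad I\ge0 .
\]
Testing the first equation with $\varphi^*$ gives $\e^2\|\nabla\varphi^*\|^2\le C\e^{1/2}I$. Testing it with $z$, and using $|z|_\e\le C\e^{1/2}$, gives
\[
C^{-1}\e\le\|z\|^2\le C\e^{1/2}\big(\e^{1/4}I^{1/2}+I\big).
\]
Thus $I^2\ge C^{-1}\e$. For small $\e$, \eqref{om} forces $\omega=0$, and then $X=M=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fem}]
Constants may now depend on $\alpha$. Let $\mathbb X_1$, $\mathbb X_0$ and $\mathbb X_{-1}$ be the products of $\R$ with $N+1$ copies of $H$, $L^2$ and $H^{-1}$, respectively. Put $x=(y,\varphi_1,\dots,\varphi_N,\tau)$. The system of Lemma~\ref{nonsing} reads $x=\mathbb S\cG(x)$, where $\mathbb S=\operatorname{diag}(S,\dots,S,1)$ and the quadratic map $\cG:\mathbb X_1\to\mathbb X_{-1}$ has the components
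\begin{gather*}
\nu^{-1}f-\beta^{-1}\sum_im_i\varphi_i-\kappa c(y,y,\cdot),\qquad
\sigma_i\tau y-y_{i,d}-\kappa c(y,\cdot,\varphi_i)-\kappa c(\cdot,y,\varphi_i),\\
\tau+\|y\|^2-\rho^2 .
\end{gather*}
The discrete system is $x_h=\mathbb S_h\cG_h(x_h)$, where $S$ is replaced by the Galerkin operator $S_h$ of $V^h$ and $m_i$ is replaced by $b_iP_i^hb_i$.

The usual bootstrap with Stokes regularity shows that $x$ is smooth. So $\cG'(x)$ is bounded from $\mathbb X_1$ to $\mathbb X_0$ and from $\mathbb X_0$ to $\mathbb X_{-1}$. Hence $\mathbb S\cG'(x)$ is compact on $\mathbb X_1$ and on $\mathbb X_0$, with range in $V^{N+1}\times\R$. By Lemma~\ref{nonsing} and the Fredholm alternative, $\mathrm{Id}-\mathbb S\cG'(x)$ is invertible on both spaces.

The standard Stokes estimates \cite{gr} and duality give, for $0\le j\le l$,
\begin{gather*}
\|(S-S_h)G\|+h\|(S-S_h)G\|_1\le Ch^{j+2}\|G\|_j,\qquad\|(S-S_h)G\|\le Ch\|G\|_{-1},\\
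\|b_i(\mathrm{Id}-P_i^h)v\|_{-1}\le Ch_U\|(\mathrm{Id}-P_i^h)v\| .
\end{gather*}
Therefore $\mathbb A_h=\mathrm{Id}-\mathbb S_h\cG'_h(x)$ converges in operator norm to $\mathrm{Id}-\mathbb S\cG'(x)$ on both spaces. For fine meshes its inverse is uniformly bounded on both. The same estimates show that the defect $d_h=\mathbb S_h\cG_h(x)-x$ satisfies
\[
\|d_h\|_{\mathbb X_1}\le C(h^{l+1}+h_U^{k+2}),\qquad\|d_h\|_{\mathbb X_0}\le C(h^{l+2}+h_U^{k+2}).
\]
For $e=x_h-x$, the discrete system is equivalent to
\[
e=\mathbb A_h^{-1}\big(d_h+\tfrac12\mathbb S_h\cG''(e,e)\big).
\]
For fine meshes the right-hand side is a contraction on the ball of radius $2\|\mathbb A_h^{-1}d_h\|_{\mathbb X_1}$ in $\mathbb X_1$. This gives $x_h$ and the $H^1$ estimates. The same equation gives $\|e\|_{\mathbb X_0}\le C(\|d_h\|_{\mathbb X_0}+\|e\|_{\mathbb X_1}^2)$, which is the $L^2$ estimate. The control estimate follows from
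\[
\alpha\nu(u_{i,h}-u_i)=(\mathrm{Id}-P_i^h)(b_i\varphi_i)+P_i^h\big(b_i(\varphi_i-\varphi_{i,h})\big).
\]
This identity also gives $\|b_i(u_{i,h}-u_i)\|_{-1}\le C(h^{l+2}+h_U^{k+2})$. The pressure estimate then follows from the discrete inf--sup condition.

Finally, by \eqref{margin} the inequalities \eqref{crit} hold on all of $H$ with their right-hand sides halved. We have $|c(w,v,w)|\le C\|v\|_1\|\nabla w\|^2$ and $x_h\to x$ in $\mathbb X_1$. So for fine meshes $t_{i,h}>1$, and the discrete solution satisfies \eqref{crit} on $V^h$. The discrete form of Proposition~\ref{suff} shows that it is a Nash equilibrium satisfying \eqref{growth}.
\end{proof}

\begin{remark}
The dependence on $\alpha$ cannot be removed. Suppose that $\|v_h\|_1\le Ch^{-1}\|v_h\|$ on $H^h$, as on quasi-uniform meshes. Then \eqref{jet} and \eqref{prof} give $|(y,v_h)|\le C(\delta/h+\delta^{1/2})\|v_h\|$, with $C$ independent of $\alpha$. If $\alpha^{2/5}/h\to0$, the $L^2$-distance from $y$ to $H^h$ therefore tends to $\rho=\|y\|$.
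\end{remark}

\section{An Explicit Example}\label{s5}

Let $\Omega$ be the unit disc, with polar angle $\vartheta$, and let $N=2$. Take
\[
b_1^2=1+\tfrac12|x|^2,\qquad b_2^2=1-\tfrac12|x|^2,\qquad\psi=(\partial_2,-\partial_1)\big(x_2(1-|x|^2)^2\big),\qquad y_{1,d}=-y_{2,d}=-\Delta\psi .
\]
The players want opposite flows, and the first is stronger near the wall. Here $\psi\in V$ and $F^0=|x|^2\psi$, so \eqref{q} and \eqref{green} hold with $\theta=|x|^2/m_\sigma$.

For every $\sigma\in\Sigma$ the function $\theta$ increases strictly with $|x|$. The radial component of $\psi$ is $(1-|x|^2)^2\cos\vartheta$, so $\psi\cdot\nabla\theta$ has the sign of $x_1$. By symmetry and the maximum principle, so does the solution $v$ of $\Lambda v=0$ with boundary values $x_1$. The left side of \eqref{green} is thus positive. The right side would vanish if $q$ were constant on $\Gamma$. Hence $g_\sigma\ne0$ for all $\sigma\in\Sigma$, and the slip hypotheses of all three theorems hold.

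For $\sigma=(\frac12,\frac12)$ we have $m=1$ and
\[
q=\Big(\frac{|x|^2}4-\frac{|x|^4}6+\frac{|x|^6}{24}-\frac5{24}\Big)x_1,\qquad g_\sigma=-\frac{\sin\vartheta}{12}\,e_\vartheta,\qquad\gamma_\sigma^2=\frac{2^{-5/2}\pi}{144}.
\]
For every $\nu$, $f$ and $\rho$, the Navier--Stokes equilibria of Theorem~\ref{main} therefore satisfy
\[
|y|^2\,dx\ \rightharpoonup\ \frac{\rho^2}{\pi}\sin^2\vartheta\,d\vartheta\quad\text{on the unit circle, as }\alpha\to0 .
\]

\section{Conclusion}\label{s6}

For smooth non-proportional actuators that cover the closed domain, generic smooth targets and cheap controls, the Navier--Stokes game with an $L^2$-norm state constraint has genuine Nash equilibria at every viscosity. For smooth forces these equilibria are limits of genuine finite element equilibria. They spend the whole energy budget at the wall and leave the interior almost at rest. In the Stokes game with nowhere vanishing actuators and generic targets, every equilibrium does so.

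Several questions remain open. We have not shown that all Navier--Stokes equilibria are jets, and we have not determined how $\alpha_0$ depends on $\nu$. Domains with corners, actuators that leave part of the domain uncontrolled, and different observation regions, as in the computations of \cite{buda}, also lie outside the present analysis.

\end{document}
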